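# Sharing Security Costs Under Limited Visibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Firms that share the cost of securing a network against interdependent risks usually see only a few tiers of it. We ask how far a firm must see to work out its share in the private-information security game of Gopalakrishnan and Sankaranarayanan. Error is summed over firms and measured as a fraction of the total cost of securing all links. We construct a deterministic rule that sees $r$ tiers and approximates the Shapley value with error $O(\log r/r)$, whatever the size, degrees and cost parameters of the network. Every such rule has worst-case error at least $1/(8r+4)$, so the rate is optimal up to the logarithm. The *agreeable allocation*, proposed as an implementable substitute for the Shapley value, behaves in the opposite way. Its best achievable worst-case error is exactly $1$ at every radius, the same as with no visibility. Given one public random number, our guarantee is also attained in expectation by local security decisions and payments between direct partners. Finally, a semivalue can be approximated locally in this sense if and only if its mixing measure has no atom in $(0,1]$.

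## 1. Introduction and Related Literature

A retailer exposed to contaminated ingredients can test every delivery, or it can help its suppliers remove the hazard at its source. A company exposed to malware through its vendors has the same choice. Removing the hazard is often cheaper, but it requires an agreement on who pays. The parties to that agreement may know their partners and their partners' partners, and little about anyone else.

Gopalakrishnan and Sankaranarayanan (2022), henceforth GS, model this problem as a cooperative game on a network. They show that its Shapley value is stable, but is hard to compute and can depend on the costs of firms that are not partners. Motivated in part by limited visibility, they propose the agreeable allocation. When it exists, it charges each firm through a formula containing only parameters of that firm and its partners.

Which formula applies, however, is decided by a procedure that runs through the whole network. A charge that is written in local terms may therefore be impossible to find from local information. This suggests our question: *how far must a firm see to know what it owes?*

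We let each firm use all information within distance $r$ and determine the best worst-case error for each target allocation. The answer reverses the expected ranking.

| Target | Best worst-case error at radius $r$ |
|---|---|
| Some stable allocation | between $1/(8r+4)$ and $2/r$ |
| Shapley value | between $1/(8r+4)$ and $O(\log r/r)$ |
| Banzhaf value | at least $1/4$ |
| Agreeable and $\delta$-agreeable allocations | exactly $1$ |

The bound $1/(8r+4)$ already applies to getting the total bill right. Up to a logarithm, then, the fairness of the Shapley value needs no extra visibility.

Distant firms can matter a great deal in this game, and a firm that simply ignores them can be wrong by a constant amount at every radius. Our rule instead solves a smoothed game in which firms may be partly secured. The key step, Lemma 4.2, shows that the smoothing error in all $n$ marginal contributions together obeys a bound of the same order as the error in a single coalition value.

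### 1.1 Overview of Related Literature

**Interdependent security.** The subject begins with Kunreuther and Heal (2003). Our model, its convexity and the agreeable allocations are from GS. When all penalties are large, GS give a closed form for the Shapley value. That case is an induced subgraph game of Deng and Papadimitriou (1994) plus an additive game. We place no condition on penalties.

**Approximating Shapley values.** Liben-Nowell et al. (2012) give a randomized approximation scheme for supermodular games, which evaluates coalitions drawn from the whole player set. Chen et al. (2018) restrict the game to a neighbourhood and bound the error under approximate conditional independence. Yang et al. (2026) use locality supplied by the architecture of a learning model. In our game, restriction to a neighbourhood fails (Proposition 4.1). For network equilibria, Amini and Wu (2026) obtain local approximations under conditions that control distant influence. We need no such condition.

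**Local algorithms.** Kuhn et al. (2016) study local approximation of covering and packing programs. Csóka (2010) finds near-maximum flows locally when degrees and capacities are bounded, and we borrow his device of averaging out random labels. Balanced loads are the analogue of an egalitarian core allocation. Anantharam and Salez (2016) prove that they converge under local limits, Harb et al. (2022) compute them by accelerated gradient steps, and Christiansen et al. (2024) approximate them at every node within radius $O(\varepsilon^{-2}\log^2 n)$. These results concern the solution of one convex program, whereas a Shapley value averages differences between the values of exponentially many programs. We know of no earlier local approximation of the Shapley value of the security game.

We use several standard tools: the Lovász (1983) extension, the diagonal formula of Owen (1972), monotone comparative statics (Topkis 1978), and the smoothing technique of Nesterov (2005).

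## 2. A Network Security Model with Limited Visibility

The firms form a finite directed network $\mathbb G=(N,A)$, with $n=|N|$. Firm $i$ can remove its intrinsic risk at cost $\theta_i\ge0$ and can secure an incoming arc $(j,i)$ at cost $\xi_{ji}>0$. If unsecured, it bears a penalty $L_i\ge0$. Put $\xi_{ji}=0$ when $(j,i)\notin A$. Two firms are *partners* if an arc joins them, and distances ignore directions. We omit isolated firms, which pay $\min\{\theta_i,L_i\}$.

Under private information, a coalition $S$ treats outsiders as unsecured. Its cost is

$$c(S)=\min_{T\subseteq S}\Big\{\sum_{i\in T}\Big(\theta_i+\sum_{j\notin T}\xi_{ji}\Big)+\sum_{i\in S\setminus T}L_i\Big\}.$$

It is convenient to work with savings. Write $x(S)=\sum_{i\in S}x_i$ and $s^+=\max\{s,0\}$, and define

$$a_i=L_i-\theta_i-\sum_j\xi_{ji},\qquad w_{ij}=\xi_{ij}+\xi_{ji},\qquad d_i=\sum_jw_{ij}.$$

Let $\Xi=\sum_{(j,i)\in A}\xi_{ji}$ and $D=d(N)=2\Xi$. Then $c(S)=L(S)-v(S)$, where

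$$v(S)=\max_{T\subseteq S}W(\mathbf 1_T),\qquad W(y)=\sum_ia_iy_i+\sum_{\{i,j\}}w_{ij}\min\{y_i,y_j\}.$$

The function $W$ is supermodular: $W(y\vee z)+W(y\wedge z)\ge W(y)+W(z)$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. For $y\in[0,1]^N$,

$$W(y)=\int_0^1W(\mathbf 1_{\{i:\,y_i>u\}})\,du,\qquad\text{and hence}\qquad v(S)=\max_{0\le y\le\mathbf 1_S}W(y).\tag{1}$$

In examples we specify $a$ directly. Any $a$ is obtained by fixing large penalties and adjusting each $\theta_i$.

**Cost-sharing rules.** An allocation $x$ is *efficient* if $x(N)=c(N)$. It is in the *core* if also $x(S)\le c(S)$ for all $S$. The game $v$ is supermodular (GS, Theorem 4.3), so every marginal-cost vector is in the core (Shapley 1971).

Let $g_i(p)=\mathbb E[v(S\cup\{i\})-v(S)]$, where $S$ contains each other firm independently with probability $p$. By Owen's formula, the Shapley value of $c$ is

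$$\Phi_i=L_i-\phi_i,\qquad \phi_i=\int_0^1g_i(p)\,dp.$$

The agreeable allocation admits firms in waves. If $P$ is the set admitted so far, the next wave consists of the remaining firms with $a_i+\sum_{j\in P}w_{ij}\ge0$. When the waves exhaust $N$, the allocation averages the marginal-cost vectors of all orders that respect them. The $\delta$-agreeable allocations also admit groups of up to $\delta$ firms. They lie in the core, and they equal the agreeable allocation whenever it exists (GS, Theorems 5.2–5.4).

**Local rules.** The *radius-$r$ view* of firm $i$ consists of the firms within distance $r$ of $i$, their parameters $\theta_j$ and $L_j$, and all arcs incident to them, with their costs. A rule $\Psi$ is *$r$-local* if $\Psi_i$ is a function of this view. The *visibility error* of a target allocation $x$ is

$$\mathcal E_r(x)=\inf_{\Psi\ r\text{-local}}\ \sup\ \frac1\Xi\sum_{i\in N}|\Psi_i-x_i|.$$

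The supremum runs over all networks and costs for which $x$ exists. We define $\mathcal E_r(\mathrm{core})$ in the same way, using the nearest core allocation.

The unit $\Xi$ bounds the gain from cooperation, $\sum_ic(\{i\})-c(N)$. It equals that gain when every firm would secure itself independently.

## 3. Stable and Agreeable Allocations

We begin with a benchmark whose upper bound is a direct application of Nesterov's smoothing. Proofs are collected in the e-companion.

**Proposition 3.1.** *For every $r\ge1$,*

$$\frac1{8r+4}\le\mathcal E_r(\mathrm{core})\le\frac2r.$$

*The lower bound holds already on paths, and for the distance to any efficient allocation.*

Approximate stability thus needs only bounded visibility. The agreeable allocation is stable, but no amount of bounded visibility helps to find it in the worst case.

**Theorem 3.2.** *Let $x^*$ be the agreeable allocation, or the $\delta$-agreeable allocation for any $\delta\ge1$. Then $\mathcal E_r(x^*)=1$ for every $r\ge0$. The lower bound holds already on paths.*

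The agreeable allocation credits the saving on a link to the partner admitted later. On a long path, that partner is determined by the end at which the waves start, which a firm in the middle cannot see.

## 4. A Local Rule for the Shapley Value

The obvious local rule is *truncation*: each firm computes its Shapley value in the subgame on the firms within distance $r$. This rule fails, and no rule can be accurate for every firm.

**Proposition 4.1.** *Fix $r$, and consider networks in which each firm has at most three partners and $w_{ij}=1$ for all partners.*

*i. On some such network, truncation has total error at least $\Xi/6$.*

*ii. Every $r$-local rule misses the Shapley value of some firm in some such network by at least $1/8$.*

**The smoothed game.** Fix an integer $K\ge2$ and put $\varepsilon=1/K$. Let $\operatorname{clip}(s)=\min\{1,s^+\}$, and smooth the minimum by

$$\mu(s,t)=\min_{0\le\lambda\le1}\Big\{\lambda s+(1-\lambda)t+\varepsilon\big(\lambda-\tfrac12\big)^2\Big\}.$$

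The minimizer is

$$\lambda(s,t)=\operatorname{clip}\Big(\frac12+\frac{t-s}{2\varepsilon}\Big)=\frac{\partial\mu}{\partial s}=1-\lambda(t,s).$$

Thus $\mu$ is concave and supermodular, $\mu(0,0)=0$, and $0\le\mu(s,t)-\min\{s,t\}\le\varepsilon/4$. For $b\in\mathbb R^N$, define

$$W_b^\varepsilon(y)=\sum_i\Big(b_iy_i-\frac\varepsilon2d_iy_i^2\Big)+\sum_{\{i,j\}}w_{ij}\,\mu(y_i,y_j).$$

This function is supermodular and strictly concave. Let $y(b)$ be its maximizer on $[0,1]^N$ and $V(b)$ its maximum there. The smoothed game is

$$v^\varepsilon(S)=\max_{0\le y\le\mathbf 1_S}W_a^\varepsilon(y).$$

Smoothing moves each coalition value by $O(\varepsilon D)$. The triangle inequality would therefore bound the change in a marginal vector by $O(n\varepsilon D)$. The next lemma removes the factor $n$.

**Lemma 4.2.** *Order the firms arbitrarily. Let $m_k$ and $m_k^\varepsilon$ be the marginal contributions of the $k$th firm to its predecessors in $v$ and $v^\varepsilon$. Then*

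$$\sum_{k=1}^n|m_k-m_k^\varepsilon|\le2\varepsilon D.$$

The smoothed problem can also be solved locally. Put

$$r_K=6K\lceil2\log_2K\rceil.$$

**Lemma 4.3.** *For every $b\in\mathbb R^N$, in $r_K$ rounds of messages between partners the firms can compute $\tilde y(b)\in[0,1]^N$ with*

$$\sum_id_i\,|\tilde y_i(b)-y_i(b)|\le\varepsilon^2D\qquad\text{and}\qquad W_b^\varepsilon(\tilde y(b))\ge V(b)-\varepsilon D/9.$$

*Firm $i$ initially needs only $K$, $b_i$ and the weights of its own links.*

**The rule.** The firms simulate a random arrival process in $K$ stages. Each firm records its security level in the stage during which it arrives.

1. Set $\bar a_j=\max\{-d_j,\min\{a_j,0\}\}$.
2. Give the firms independent labels $\tau_j$, uniform on $\{1/K,2/K,\dots,K\}$. For $k=1,\dots,K$, set
$$b_j^k=-d_j+(\bar a_j+d_j)\operatorname{clip}(k-\tau_j).$$
3. For $(k-1)/K<p\le k/K$, set
$$\tilde g_i(p)=a_i^++(\bar a_i+d_i)\,\mathbb E\big[\tilde y_i(b^k)\ \big|\ \lceil\tau_i\rceil=k\big].$$
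4. Charge $\Psi_i=L_i-\psi_i$, where $\psi_i=\int_0^1\tilde g_i(p)\,dp$.

The expectation is a finite average over the labels within distance $r_K$ of $i$. The rule is therefore deterministic and $r_K$-local. It uses neither the names of the firms nor their number.

**Theorem 4.4.** *For every network, all cost parameters and every integer $K\ge2$,*

$$\sum_i|\Psi_i-\Phi_i|\ \le\ \sum_i\int_0^1|\tilde g_i(p)-g_i(p)|\,dp\ \le\ \frac{10\,\Xi}K.$$

*Consequently, there is an absolute constant $C$ such that for all $r\ge2$,*

$$\frac1{8r+4}\le\mathcal E_r(\Phi)\le\frac{C\log r}r.$$

GS show that exact computation of $\Phi$ is NP-hard on general networks. Our rule gives an approximation that needs no sampling.

**Corollary 4.5.** *Fix $K\ge2$ and a bound on the number of partners of a firm. Then $\Phi$ can be computed deterministically, with total error at most $10\,\Xi/K$, in $O(n)$ arithmetic operations.*

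## 5. Implementation by Payments Between Partners

The charges $\Psi_i$ need not add up to the amount actually spent, and they do not say who should invest. Both matters can be settled locally if the firms observe one common random number.

**Theorem 5.1.** *Let $K\ge2$, and let $U$ be public and uniform on $[0,1]$. Using only $U$ and their radius-$(2r_K+1)$ views, the firms can choose security actions and mutually consistent payments between direct partners such that their net costs $C_i$ satisfy*

$$\mathbb E\sum_i|C_i-\Phi_i|\le\frac{28\,\Xi}K.$$

The budget balances exactly for every $U$, since each payment is made by one firm to another. Because $\Phi$ is in the core, the same bound applies to the expected excess of total cost over $c(N)$. It also bounds the expectation of the largest gain that any coalition can make by leaving.

This notion differs from bilateral implementability in GS. Payments pass only between partners, but their amounts may depend on the whole view.

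## 6. Which Values Are Local?

For a probability measure $\nu$ on $[0,1]$, the associated *semivalue* (Dubey et al. 1981) is

$$\Phi_i^\nu=L_i-\int g_i(p)\,d\nu(p).$$

The uniform measure gives the Shapley value, and a point mass at $1/2$ gives the Banzhaf value.

**Theorem 6.1.** *The error $\mathcal E_r(\Phi^\nu)$ tends to zero as $r\to\infty$ if and only if $\nu$ has no atom in $(0,1]$. Moreover, for every $p\in(0,1]$ and every $r$,*

$$\mathcal E_r(\Phi^\nu)\ge\tfrac12\,p\,\nu(\{p\}).$$

For any one positive participation rate, there is a network on the verge of tipping, in which remote firms decide whether everyone invests. The Shapley value is approximately local because it gives no weight to any single rate.

## 7. Concluding Remarks

The form of a contract and the information needed to write it are separate constraints. The agreeable allocation has a bilateral formula, yet bounded visibility cannot approximate it in the worst case. The Shapley value lacks such a formula in general, yet it is almost as easy to approximate locally as the total cost.

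**Limitations.** A factor of $\log r$ remains between our bounds for the Shapley value, and we have not closed it. Our constants are large, so the results describe how visibility scales and say little about small alliances. The guarantees concern total error relative to $\Xi$. They cannot be made to hold for every firm (Proposition 4.1), or relative to the realized gain from cooperation (see the proof of Proposition 3.1). Finally, we treat only the private-information game and assume truthful reports.

## References

Amini, H., and Z. Wu (2026). Local weak limits for equilibrium and risk in economic networks. arXiv:2609.27107.

Anantharam, V., and J. Salez (2016). The densest subgraph problem in sparse random graphs. *Annals of Applied Probability* 26.

Beck, A., and M. Teboulle (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences* 2.

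Chen, J., L. Song, M. J. Wainwright, and M. I. Jordan (2018). L-Shapley and C-Shapley: Efficient model interpretation for structured data. arXiv:1808.02610.

Christiansen, A. B., I. van der Hoog, and E. Rotenberg (2024). Local density and its distributed approximation. arXiv:2411.12694.

Csóka, E. (2010). Maximum flow is approximable by deterministic constant-time algorithm in sparse networks. arXiv:1005.0513.

Deng, X., and C. H. Papadimitriou (1994). On the complexity of cooperative solution concepts. *Mathematics of Operations Research* 19.

Dubey, P., A. Neyman, and R. J. Weber (1981). Value theory without efficiency. *Mathematics of Operations Research* 6.

Erdős, P., and H. Sachs (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg* 12.

Gopalakrishnan, S., and S. Sankaranarayanan (2022). Cooperative security against interdependent risks. arXiv:2201.04308.

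Harb, E., K. Quanrud, and C. Chekuri (2022). Faster and scalable algorithms for densest subgraph and decomposition. *NeurIPS*.

Kuhn, F., T. Moscibroda, and R. Wattenhofer (2016). Local computation: Lower and upper bounds. *Journal of the ACM* 63.

Kunreuther, H., and G. Heal (2003). Interdependent security. *Journal of Risk and Uncertainty* 26.

Liben-Nowell, D., A. Sharp, T. Wexler, and K. Woods (2012). Computing Shapley value in supermodular coalitional games. *COCOON*.

Lovász, L. (1983). Submodular functions and convexity. In *Mathematical Programming: The State of the Art*.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Mathematical Programming* 103.

Owen, G. (1972). Multilinear extensions of games. *Management Science* 18.

Shapley, L. S. (1971). Cores of convex games. *International Journal of Game Theory* 1.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Operations Research* 26.

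Yang, X., H.-W. Chen, M.-S. Chen, and J. Pei (2026). Local Shapley: Model-induced locality and optimal reuse in data valuation. arXiv:2603.03672.

---

# Electronic Companion

## A. Proofs and Technical Results

We use the following result (Beck and Teboulle 2009, Theorem 4.4). Let $F$ be a convex function on a Euclidean space with a $\Lambda$-Lipschitz gradient, and let $z^*$ minimize it on a closed convex set $Q$. From a starting point $z^0$, the accelerated projected gradient method produces points $z^t\in Q$ with

$$F(z^t)-F(z^*)\le\frac{2\Lambda\|z^0-z^*\|^2}{(t+1)^2}.\tag{2}$$

An iteration consists of a gradient step, a projection onto $Q$, and a linear combination of the last two iterates with coefficients depending only on $t$. Below, $Q$ is a box and the inner product is diagonal, so projection acts coordinatewise.

**Proof of Proposition 3.1.** *Lower bound.* Take a directed path on $n=2r+2$ firms with unit arc costs, so that $\Xi=2r+1$. Let $a_i=-1$ for interior firms, and let $a_1=-s$ and $a_n=-t$ with $s,t\in\{0,1\}$. Only $\theta_1$ and $\theta_n$ vary among the four instances.

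An interval of firms has value $-1$ if it contains neither end, $-s$ or $-t$ if it contains one end, and $1-s-t$ if it contains both. Hence $v(N)=1$ when $s=t=0$, and $v(N)=0$ otherwise.

No firm sees both ends, so the total charge of an $r$-local rule has the form $F_1(s)+F_2(t)$. Its sum over the four instances with signs $(-1)^{s+t}$ is $0$. The same signed sum of $c(N)$ is $-1$. In some instance the total charge is therefore wrong by at least $1/4=\Xi/(8r+4)$.

The gain from cooperation is zero in three of these instances and $1$ in the fourth. A rule that is exact on the three has error at least $1$ on the fourth. So no local rule can guarantee an error that is a fraction less than one of the realized gain.

*Upper bound.* Give each pair of partners one variable $\lambda_{ij}=1-\lambda_{ji}\in[0,1]$, and put $e_i(\lambda)=a_i+\sum_jw_{ij}\lambda_{ij}$. Then $W(y)=\min_\lambda\sum_ie_i(\lambda)y_i$. The minimax theorem and (1) give

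$$\min_\lambda\sum_ie_i(\lambda)^+=v(N).$$

Let $h(s)=\max_{0\le u\le1}\{su-u^2/(2r)\}$. Then $s^+-1/(2r)\le h(s)\le s^+$, and $h'$ is $r$-Lipschitz. Put $F(\lambda)=\sum_id_i\,h(e_i(\lambda)/d_i)$, and use the norm $\|z\|^2=\sum_{\{i,j\}}w_{ij}z_{ij}^2$. By Cauchy–Schwarz,

$$\sum_i\frac1{d_i}\Big(\sum_jw_{ij}z_{ij}\Big)^2\le2\|z\|^2,$$

so $F$ has a $2r$-Lipschitz gradient.

Start from $\lambda\equiv1/2$, whose squared distance from any minimizer is at most $\Xi/4$. By (2), after $r$ iterations $F(\lambda)\le v(N)+\Xi/r$. Thus $x_i=e_i(\lambda)^+$ satisfies $x(N)\le v(N)+2\Xi/r$. Each iteration passes information across one link, so $x$ is $r$-local.

For $T\subseteq S$ we have $W(\mathbf 1_T)\le\sum_{i\in T}e_i(\lambda)\le x(S)$, and hence $x(S)\ge v(S)$. Lower the coordinates of $x$ in turn as far as these inequalities allow, obtaining $x'$. Every firm then lies in a tight set. Tight sets are closed under union by supermodularity, so $N$ is tight. Therefore $L-x'$ is in the core, and its distance from $L-x$ is $x(N)-v(N)\le2\Xi/r$. $\square$

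**Proof of Theorem 3.2.** In any core allocation, the saving of firm $i$ lies between $v(\{i\})=a_i^+$ and $v(N)-v(N\setminus\{i\})\le(a_i+d_i)^+$. The midpoint of $a_i^+$ and $(a_i+d_i)^+$ is $0$-local and errs by at most $d_i/2$. Summing over firms gives $\mathcal E_r(x^*)\le1$.

For the lower bound, take a directed path on an odd number $n$ of firms. Let its arc costs alternate between $2$ and $H>2$, so that $\Xi=(H+2)(n-1)/2$. Give one end firm $a_i=1$ and every other firm $a_i=-1$. The choice of end yields two instances.

In each instance, the waves are single firms, proceeding from the chosen end. The agreeable allocation therefore exists and equals every $\delta$-agreeable allocation. An interior firm saves $-1$ plus the weight of its link towards the chosen end, so its charges in the two instances differ by $H-2$.

At least $n-2r-2$ interior firms have the same view in both instances. In one instance, any $r$-local rule thus has total error at least $(H-2)(n-2r-2)/2$. Divide by $\Xi$ and let $n,H\to\infty$. $\square$

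**Proof of Proposition 4.1.** Take a 3-regular graph of girth greater than $2r+3$; such graphs exist for every $r$ (Erdős and Sachs 1963). Replace each edge by two opposite arcs of cost $1/2$, and set $a_i=-5/4$ for all $i$. Then $\Xi=3n/2$ and $v(N)\ge W(\mathbf 1_N)=n/4$.

A nonempty set $T$ that induces a forest has $W(\mathbf 1_T)\le|T|-1-5|T|/4<0$. Every ball of radius $r+1$ induces a tree. Truncation therefore assigns zero savings to all firms, and its error is at least $n/4=\Xi/6$. This proves (i).

Some firm $i$ has $\phi_i\ge1/4$. Form a second network from its ball of radius $r+1$, adjusting the intrinsic costs of the leaves to keep $a\equiv-5/4$. All savings in this network are zero, and firm $i$ has the same radius-$r$ view as before. This proves (ii). $\square$

**Proof of Lemma 4.2.** We construct one sequence that dominates both marginal vectors and has almost the same sum as each.

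Write $W^\varepsilon=W_a^\varepsilon$ and $R=W^\varepsilon-W$. On $[0,1]^N$, the function $R$ is a sum of node terms in $[-\varepsilon d_i/2,0]$ and link terms in $[0,\varepsilon w_{ij}/4]$. Therefore

$$-\varepsilon D/2\le R(y)\le\varepsilon D/8,\tag{3}$$

and

$$|R(y)-R(z)|\le\tfrac34\varepsilon\,d(Z)\quad\text{whenever $y$ and $z$ agree outside $Z$.}\tag{4}$$

Let $S_k$ be the set of the first $k$ firms. Choose $X_k\subseteq S_k$ attaining $v(S_k)$, with $X_0=\emptyset$. These sets can be chosen nested. Indeed, if $X$ attains $v(S_k)$, then so does $X\cup X_{k-1}$, because

$$W(\mathbf 1_{X\cup X_{k-1}})-W(\mathbf 1_X)\ge W(\mathbf 1_{X_{k-1}})-W(\mathbf 1_{X\cap X_{k-1}})\ge0.$$

The sets $Z_k=X_k\setminus X_{k-1}$ are then disjoint. Define

$$P_k=\max\{W^\varepsilon(y):\mathbf 1_{X_k}\le y\le\mathbf 1_{S_k}\},\qquad M_k=P_k-P_{k-1}+\tfrac34\varepsilon\,d(Z_k).$$

Note that $P_0=0$ and $P_n\le v^\varepsilon(N)$.

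Consider any $z$ with $\mathbf 1_{X_{k-1}}\le z\le\mathbf 1_{S_k}$. The vector $z\vee\mathbf 1_{X_k}$ is feasible for $P_k$ and agrees with $z$ outside $Z_k$. By (4) and the supermodularity of $W$,

$$P_k+\tfrac34\varepsilon\,d(Z_k)\ \ge\ W^\varepsilon(z)+v(S_k)-W(z\wedge\mathbf 1_{X_k}).\tag{5}$$

We apply (5) twice. Let $u$ attain $P_{k-1}$.

First take $z=u$. Since $u\wedge\mathbf 1_{X_k}\le\mathbf 1_{S_{k-1}}$, equation (1) gives $W(u\wedge\mathbf 1_{X_k})\le v(S_{k-1})$. Thus $M_k\ge m_k$.

Next let $y$ attain $v^\varepsilon(S_k)$, and take $z=u\vee y$. Since $u\wedge y\le\mathbf 1_{S_{k-1}}$, the supermodularity of $W^\varepsilon$ gives

$$W^\varepsilon(z)\ge W^\varepsilon(u)+W^\varepsilon(y)-W^\varepsilon(u\wedge y)\ge P_{k-1}+m_k^\varepsilon.$$

Also $W(z\wedge\mathbf 1_{X_k})\le v(S_k)$ by (1). Thus $M_k\ge m_k^\varepsilon$.

It follows that $|m_k-m_k^\varepsilon|\le2M_k-m_k-m_k^\varepsilon$. Summing over $k$ and using (3),

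$$\begin{aligned}\sum_k|m_k-m_k^\varepsilon|&\le2P_n+\tfrac32\varepsilon D-v(N)-v^\varepsilon(N)\\&\le v^\varepsilon(N)-v(N)+\tfrac32\varepsilon D\ \le\ \tfrac{13}8\varepsilon D.\qquad\square\end{aligned}$$

**Proof of Lemma 4.3.** Use the norm $\|z\|^2=\sum_id_iz_i^2$, and let $F=-W_b^\varepsilon$. This function is $\varepsilon$-strongly convex.

We can write $\mu(s,t)=(s+t)/2-\rho(s-t)$, where $\rho$ is convex and $\rho'$ is $1/(2\varepsilon)$-Lipschitz. Moreover, $\sum_{\{i,j\}}w_{ij}(z_i-z_j)^2\le2\|z\|^2$. So the gradient of $F$ is Lipschitz with constant $\varepsilon+1/\varepsilon\le2K$.

Run $6K$ iterations on $[0,1]^N$. Strong convexity and (2) give

$$\frac\varepsilon2\|z^{6K}-y(b)\|^2\le F(z^{6K})-F(y(b))\le\frac\varepsilon9\|z^0-y(b)\|^2.\tag{6}$$

Such a run at least halves the distance to $y(b)$.

Start at $0$, which is within distance $\sqrt D$ of $y(b)$. Perform $\lceil2\log_2K\rceil$ runs, each starting from the previous output. The result satisfies $\|\tilde y(b)-y(b)\|\le\varepsilon^2\sqrt D$, and Cauchy–Schwarz gives the first claim. Inequality (6) for the last run gives the second.

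Finally,

$$\frac{\partial W_b^\varepsilon}{\partial y_i}=b_i-\varepsilon d_iy_i+\sum_jw_{ij}\lambda(y_i,y_j).\tag{7}$$

So in each iteration, firm $i$ needs only its own data and the current coordinates of its partners. $\square$

**Proof of Theorem 4.4.** The first inequality is immediate. We prove the second in four steps.

*Step 1: reduction to $-d\le a\le0$.* Adding a firm with $a_i\ge0$ to a set never lowers $W$. Neither does removing a firm with $a_i\le-d_i$. In the maximum defining $v(S)$, we may therefore include all firms of $S$ of the first kind and exclude all of the second. The same is true with $\bar a$ in place of $a$.

Replacing $a$ by $\bar a$ thus lowers $v(S)$ by $\sum_{i\in S}a_i^+$. It lowers both $g_i$ and $\tilde g_i$ by $a_i^+$. So we may assume that $a=\bar a$.

*Step 2: smoothing.* Define $g_i^\varepsilon$ from $v^\varepsilon$ as $g_i$ is defined from $v$. Order the firms by independent uniform arrival times in $[0,1]$. Given that $i$ arrives at time $p$, its expected marginal contributions in the two games are $g_i(p)$ and $g_i^\varepsilon(p)$. Jensen's inequality and Lemma 4.2 give

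$$\sum_i\int_0^1|g_i-g_i^\varepsilon|\,dp\le2\varepsilon D.\tag{8}$$

*Step 3: staged arrivals.* We first show that $y(b)$ is nondecreasing in $b$. Let $b\le b'$, $y=y(b)$ and $y'=y(b')$. Then

$$W_{b'}^\varepsilon(y\vee y')-W_{b'}^\varepsilon(y')\ge W_{b'}^\varepsilon(y)-W_{b'}^\varepsilon(y\wedge y')\ge W_b^\varepsilon(y)-W_b^\varepsilon(y\wedge y')\ge0.$$

Uniqueness of the maximizer forces $y\vee y'=y'$. By the envelope theorem, uniqueness also gives $\partial V/\partial b_i=y_i(b)$.

Let $b^S$ equal $a$ on $S$ and $-d$ elsewhere. By (7), $y_j(b^S)=0$ for $j\notin S$, so $V(b^S)=v^\varepsilon(S)$. Hence, for $i\notin S$,

$$v^\varepsilon(S\cup\{i\})-v^\varepsilon(S)=(a_i+d_i)\int_0^1y_i\big(b^S+u(a_i+d_i)\mathbf 1_{\{i\}}\big)\,du.\tag{9}$$

This expression lies in $[0,d_i]$. It is nondecreasing in $S$ and in each $a_j$ with $j\ne i$. In particular, $g_i^\varepsilon$ is nondecreasing with values in $[0,d_i]$.

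Let $\hat g_i$ be defined like $\tilde g_i$, with $y$ in place of $\tilde y$. Condition on $\lceil\tau_i\rceil=k$, and put $T_k=\{j\ne i:\tau_j\le k\}$. Outside coordinate $i$,

$$b^{T_{k-1}}\le b^k\le b^{T_k}.$$

The sets $T_{k-1}$ and $T_k$ include each other firm independently, with probabilities $(k-1)/K$ and $k/K$ respectively. Independently of them, $k-\tau_i$ is uniform on $\{0,1/K,\dots,(K-1)/K\}$.

The integrand in (9) is nondecreasing in $u$ and lies in $[0,1]$. Its average over these $K$ points is therefore at most its integral and at least its integral minus $\varepsilon$. So for $(k-1)/K<p\le k/K$,

$$g_i^\varepsilon\Big(\frac{k-1}K\Big)-\varepsilon d_i\ \le\ \hat g_i(p)\ \le\ g_i^\varepsilon\Big(\frac kK\Big).$$

The number $g_i^\varepsilon(p)$ lies in the same interval. Integrating over $p$ and telescoping over $k$ gives

$$\sum_i\int_0^1|\hat g_i-g_i^\varepsilon|\,dp\le2\varepsilon D.\tag{10}$$

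*Step 4: local computation.* Each event $\lceil\tau_i\rceil=k$ has probability $1/K$. By Lemma 4.3,

$$\sum_i\int_0^1|\tilde g_i-\hat g_i|\,dp\le\sum_{k=1}^K\mathbb E\sum_{i:\lceil\tau_i\rceil=k}d_i\,|\tilde y_i(b^k)-y_i(b^k)|\le K\varepsilon^2D=\varepsilon D.\tag{11}$$

Adding (8), (10) and (11) gives $5\varepsilon D=10\,\Xi/K$.

For large $r$, the largest $K$ with $r_K\le r$ has order $r/\log r$. For the remaining $r$, use the bound $\mathcal E_r(\Phi)\le1$ from the first paragraph of the proof of Theorem 3.2. This proves the upper bound on $\mathcal E_r(\Phi)$. The lower bound follows from Proposition 3.1, since $\Phi$ is efficient. $\square$

**Proof of Corollary 4.5.** A radius-$r_K$ view contains a bounded number of firms, each with $K^2$ possible labels. Enumerating all labelings and running the algorithm of Lemma 4.3 on each takes a bounded number of operations per firm. $\square$

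**Proof of Theorem 5.1.** *Actions.* Let $X=\{i:\tilde y_i(a)>U\}$. Each firm in $X$ removes its intrinsic risk and secures its incoming arcs from outside $X$. The other firms do not invest. By (1), (3) and Lemma 4.3,

$$\mathbb E\,W(\mathbf 1_X)=W(\tilde y(a))\ge v(N)-\big(\tfrac12+\tfrac19+\tfrac18\big)\varepsilon D\ge v(N)-\varepsilon D.\tag{12}$$

*Payments.* Let $b=a-\psi$, with $\psi$ from Section 4, and set $f_{ij}=w_{ij}\lambda(\tilde y_i(b),\tilde y_j(b))$. For partners $i,j\in X$, firm $j$ pays firm $i$ the signed amount $f_{ij}-\xi_{ji}$. These amounts are antisymmetric because $f_{ij}+f_{ji}=w_{ij}$. All actions and payments of a firm are determined by $U$ and its radius-$(2r_K+1)$ view.

The saving $x_i=L_i-C_i$ equals $a_i+\sum_{j\in X}f_{ij}$ for $i\in X$, and zero otherwise. In particular, $x(N)=W(\mathbf 1_X)$.

*Error.* Let $y=y(b)$, and put

$$e_i=b_i+\sum_jw_{ij}\lambda(y_i,y_j),\qquad\tilde e_i=b_i+\sum_jf_{ij}.$$

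By (7), optimality of $y$ gives $e_i\le0$ if $y_i=0$, $e_i\ge0$ if $y_i=1$, and $e_i=\varepsilon d_iy_i$ otherwise. In every case, $e_i^+\le e_iy_i+\varepsilon d_i/4$. Also,

$$\lambda(y_i,y_j)y_i+\lambda(y_j,y_i)y_j\le\mu(y_i,y_j)\le\min\{y_i,y_j\}+\varepsilon/4.$$

Since $\phi(T)\ge v(T)\ge W(\mathbf 1_T)$ for all $T$, equation (1) gives $W(y)\le\sum_i\phi_iy_i$. Combining these facts,

$$\sum_ie_i^+\le W(y)-\sum_i\psi_iy_i+\tfrac38\varepsilon D\le\sum_i(\phi_i-\psi_i)^++\tfrac38\varepsilon D.$$

The function $\lambda$ is $K/2$-Lipschitz in each argument, so

$$\sum_i|\tilde e_i-e_i|\le K\sum_id_i\,|\tilde y_i(b)-y_i|\le\varepsilon D.$$

Because $f_{ij}\ge0$ and $\phi_i\ge0$, we have $(x_i-\phi_i)^+\le\tilde e_i^++(\psi_i-\phi_i)^+$. Theorem 4.4 now yields

$$\sum_i(x_i-\phi_i)^+\le\sum_i|\psi_i-\phi_i|+\tfrac{11}8\varepsilon D\le\tfrac{51}8\varepsilon D.$$

Finally,

$$\sum_i|C_i-\Phi_i|=2\sum_i(x_i-\phi_i)^++v(N)-W(\mathbf 1_X).$$

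By (12), the expectation of this sum is at most $\tfrac{55}4\varepsilon D\le28\,\Xi/K$. $\square$

**Proof of Theorem 6.1.** *Sufficiency.* Suppose $\nu$ has mass $\alpha\ge0$ at $0$ and no other atom. Let $F(p)=\nu((0,p])$, which is continuous. Given $\eta>0$, choose a piecewise linear interpolant $G$ of $F$ that agrees with it at $0$ and $1$ and satisfies $|F-G|\le\eta$. Let $\beta$ bound the slope of $G$.

Each $g_i$ is a nondecreasing polynomial on $[0,1]$, with $g_i(0)=a_i^+$ and $g_i(1)-g_i(0)\le d_i$. Integration by parts gives $|\int g_i\,dF-\int g_i\,dG|\le\eta d_i$. By Theorem 4.4, the $r_K$-local rule

$$L_i-\alpha a_i^+-\int\tilde g_i\,dG$$

has total error at most $(\eta+5\beta/K)D$. Let $K\to\infty$ and then $\eta\to0$.

*Necessity and the lower bound.* Fix $p\in(0,1]$. Arrange the firms in $\ell>2r+2$ layers of $q$ firms each. Join every firm to every firm of the next layer by an arc of cost $1/q$, so that $\Xi=(\ell-1)q$. Set $a_i=-p$ in the interior layers and $a_i=-sp$ in both end layers. We compare the instances $s=1/3$ and $s=2/3$.

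The value of a set is multilinear in the numbers of firms it takes from the layers. A coalition therefore has an optimal choice that takes all or none of its members in each layer.

Evaluate these finitely many patterns as if each layer had exactly $pq$ members. In units of $qp^2$, a maximal run of chosen layers has value $-1$ if it contains neither end, $-s$ if it contains one end, and $1-2s$ if it contains both. The unique best pattern takes every layer when $s=1/3$, and no layer when $s=2/3$.

Fix an interior firm $i$, and include each other firm independently with probability $p$. As $q\to\infty$, the fraction included from each layer tends to $p$ in probability. With probability tending to one, the same patterns remain optimal, both with and without $i$. Marginal contributions lie in $[0,2]$, so

$$g_i(p)\to-p+2p=p\quad\text{if }s=1/3,\qquad g_i(p)\to0\quad\text{if }s=2/3.$$

At every other participation rate, $g_i$ is at least as large in the first instance as in the second. This follows from the monotonicity of (9) in the coordinates $a_j$, on letting $\varepsilon\to0$. Hence the two values of $\Phi_i^\nu$ differ by at least $p\,\nu(\{p\})-o(1)$. The estimate is uniform over interior firms, since firms in one layer are interchangeable.

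At least $(\ell-2r-2)q$ interior firms have the same radius-$r$ view in both instances. In one instance, any $r$-local rule therefore has total error at least

$$\tfrac12(\ell-2r-2)\,q\,\big(p\,\nu(\{p\})-o(1)\big).$$

Divide by $\Xi$, and let $q\to\infty$ and then $\ell\to\infty$. $\square$
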